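# Efficient estimation in cause-specific structural nested cumulative survival time models, with a necessary and sufficient condition for the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Deng and Zhang (2026) introduced the cause-specific structural nested cumulative survival time model to study how oral pre-exposure prophylaxis affects the acquisition of different HIV-1 strains. Under sequential ignorability, their moment equation compares only participants who share a treatment history but differ in current treatment. It is weak when treatment rarely changes, and it is empty after the first interval when treatment never changes. We find all restrictions that the model places on the data, allowing time-varying confounders and history-dependent censoring, and turn them into doubly robust moment equations. One explicit function of time then decides whether the cumulative effect curve can be estimated at the root-$n$ rate. If its infimum is zero, the local minimax error is at least of order $n^{-1/3}$. If its infimum is positive, we derive the semiparametric efficiency bounds for the effect curve and the counterfactual cumulative incidence function. We construct estimators that attain both bounds, uniformly in time, under a product-rate condition on the nuisance fits. In an example where treatment changes with probability $\rho$ at each visit, the efficient variance stays bounded, while regular estimators based on the earlier equation have variance at least of order $1/\rho$.

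**Keywords:** Competing risks; Double robustness; G-estimation; Semiparametric efficiency; Sequential ignorability.

## 1 Introduction

### 1.1 Oral prophylaxis in the Antibody Mediated Prevention trials

Participants in the Antibody Mediated Prevention trials (Corey et al., 2021) could start or stop oral pre-exposure prophylaxis during follow-up. Infections were classified by the sensitivity of the virus to the study antibody. The effect of prophylaxis on one class of infection is therefore the effect of a time-varying treatment under competing risks.

For this problem, Li et al. (2026) proposed the cause-specific structural nested cumulative survival time model (cs-SNCSTM), whose parameter is a cumulative effect curve $B$. Their Theorem 3.1 gives a moment equation for $B$ under sequential ignorability given baseline covariates. With parametric models for treatment and censoring, it leads to a recursive estimator, whose asymptotically linear expansion they derive heuristically. Their Theorem 5.1 converts $B$ into the cumulative incidence $F$ under no treatment.

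### 1.2 Persistent treatment; unused restrictions

That moment equation relates the treatment at a visit to the events before the next visit. It needs treatment to vary among people with the same past. Such variation is scarce when people tend to stay on or off treatment, and it becomes scarcer as visits become more frequent.

The model also restricts how the treatment at a visit relates to events in every later interval. These lagged restrictions underlie the formula for $F$, but they were not used to estimate $B$. This leaves open when the model allows $B$ to be estimated at the root-$n$ rate, and with what precision.

### 1.3 A sharp condition and efficient estimators

We answer both questions. Theorems 3.1 and 3.2 give the complete set of restrictions and their doubly robust moment equations. Theorem 3.3 shows that a relevance condition, strictly weaker than that of Li et al., is necessary for the root-$n$ rate. Under this condition, Theorem 4.1 gives the efficiency bounds for $B$ and $F$, and Theorem 4.2 attains them. Proposition 5.1 shows that the gain is unbounded, even in the original setting without time-varying covariates.

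The closest other work is Seaman et al. (2020). They introduced the SNCSTM with time-varying confounders and gave doubly robust estimators, for finite-dimensional parameters and without competing events. Picciotto et al. (2012) study a related model for failure probabilities, and Ying and Tchetgen Tchetgen (2023) estimate an effect curve with an instrument. Dukes et al. (2019) and Rava and Xu (2021) treat a constant hazard difference for a point treatment. Shah et al. (2026) estimate counterfactual cumulative incidence efficiently in a discrete-time nonparametric model, which requires treatment positivity.

Several of our tools are classical. The form of the moment equations, the use of stagewise residuals and the forward construction of laws in the model come from the theory of structural nested mean models (Robins, 1994; Vansteelandt and Joffe, 2014). Efficiency under sequential moment restrictions was also studied by Chamberlain (1992) and Ai and Chen (2012). Our recursion is a Riccati recursion from linear-quadratic control. The censoring augmentation is due to Robins and Rotnitzky (1992), and we cross-fit as in Chernozhukov et al. (2018). The additional difficulty here is that the outcome and the parameter are both curves. The information is then an operator, and one must decide when it is invertible and control its estimated inverse uniformly in time.

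## 2 Models

### 2.1 The cause-specific SNCSTM with time-varying covariates

Fix visits $0=t_1<\dots<t_{K+1}=\tau$ and put $I_k=(t_k,t_{k+1}]$. Let $\tilde T$ be the time of the first event and $V$ its type. Type 1 is of interest, and events at visit times have probability zero. Write
$$R_k=\mathbf 1\{\tilde T>t_k\},\qquad N(t)=\mathbf 1\{\tilde T\le t,V=1\},\qquad Y(t)=1-N(t).$$

At visit $k\le K$, a participant with $R_k=1$ has covariates $L_k$ recorded, in a standard Borel space, and then takes treatment $D_k\in[0,1]$. Any randomized assignment is part of $L_1$. The histories just before and just after treatment are $H_k=(\bar L_k,\bar D_{k-1})$ and $X_k=(H_k,D_k)$.

Throughout, *conditioning on $H_k$ or $X_k$ includes the event $R_k=1$, and functions of $H_k$ or $X_k$ are set to zero when $R_k=0$.* In particular $D_k=0$ when $R_k=0$. Put $D(t)=D_k$ on $I_k$.

Let $Y^{(k)}$ be the potential version of $Y$ under treatment $(\bar D_k,\bar 0)$. The counterfactual cumulative incidence is $F(t)=1-\mathbb E Y^{(0)}(t)$.

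**Assumption 2.1 (Consistency and structural model).** We have $Y^{(k)}=Y$ on $[0,t_{k+1}]$, and $Y^{(k)}=Y^{(k-1)}$ when $D_k=0$. For a continuous $B$ with $B(0)=0$, all $k$ and all $t\ge t_k$,
$$\mathbb E[Y^{(k)}(t)\mid X_k]=\mathbb E[Y^{(k-1)}(t)\mid X_k]\,e^{-D_k\{B(t\wedge t_{k+1})-B(t_k)\}}.\tag{2.1}$$

**Assumption 2.2 (Sequential ignorability).** $D_k\perp Y^{(k-1)}(\cdot)\mid H_k$.

Let $W$ be the uncensored data up to $T^*=\tilde T\wedge\tau$, and let $C$ be the censoring time. The observation $O$ is $W$ if $C\ge T^*$. Otherwise it is $(C,X_k)$, where $C\in I_k$. We observe $n$ independent copies of $O$.

**Assumption 2.3 (Censoring).** For $t\le T^*$, $P(C\ge t\mid W)=G(t):=\exp(-\int_0^t\lambda)$, where the restriction of $\lambda$ to $I_k$ depends on $W$ only through $X_k$.

The setting of Li et al. corresponds to empty $L_2,\dots,L_K$ and censoring that depends only on $L_1$.

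### 2.2 Regularity conditions

The law $P$ of $W$ is determined by the law $Q_0$ of $L_1$, the laws $\pi_k$ of $D_k$ given $H_k$, and kernels $Q_k$. Given $X_k$, the kernel $Q_k$ produces either an event time in $I_k$ with its type, or survival with the next covariate. Let $f_k$ be its type-1 subdensity on $I_k$, and put $S_k(t)=1-\int_{t_k}^tf_k$ and $p_k=P(R_{k+1}=1\mid X_k)$.

Write $\|g\|_v$ for the supremum norm plus the total variation in time. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,\tau]$. A triple $(P,\lambda,b)$ is *$M$-regular* if
$$\|b\|_v\le M,\qquad \|f_k\|_v\le M,\qquad f_k\ge 1/M,\qquad p_k\ge 1/M,\qquad \lambda\le M .$$
No smoothness in the covariates is required.

Define $\Gamma(t)=\int_0^tD\,dB$ and the blipped-down process $U(t)=Y(t)e^{\Gamma(t)}$. For any regular triple, whether or not it satisfies the model, take $B(t)=\int_0^tb$ and put
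$$\nu_k(t)=-\frac{d}{dt}\mathbb E[U(t)\mid X_k],\qquad m_k(t)=\mathbb E[\nu_k(t)\mid H_k],\qquad t>t_k .$$
Both are zero for $t\le t_k$, and $m_{K+1}=0$. Since $U$ is constant after the interval in which an event occurs,
$$\nu_k=e^{\Gamma}(f_k-D_kbS_k)\ \text{ on }I_k,\qquad \nu_k=\mathbb E[m_{k+1}\mid X_k]\ \text{ on }(t_{k+1},\tau].\tag{2.2}$$

**Assumption 2.4 (Regularity).** $B(t)=\int_0^tb$, the true triple is $M$-regular, and $m_k\ge 1/M$ on $(t_k,\tau]$.

Under the model, the last condition bounds the untreated type-1 subdensity away from zero. After enlarging $M$, it follows from the others if $P(D_k=0\mid H_k)>0$ almost surely for every $k$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $M$, the visit times and, where it is assumed, the lower bound in (3.4).

## 3 Identification under sequential ignorability

### 3.1 All restrictions and their moment equations

**Theorem 3.1 (Complete set of restrictions).** *Let $B$ be continuous with $B(0)=0$. A law of $W$ can be equipped with potential outcomes satisfying Assumptions 2.1 and 2.2 if and only if, for every $k$,*
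$$\mathbb E[U(t)\mid X_k]=\mathbb E[U(t)\mid H_k],\qquad t\in[t_k,\tau],\tag{3.1}$$
*and this function is nonincreasing in $t$. In that case $F(t)=1-\mathbb EU(t)$.*

For a regular triple, the condition is $\nu_k=m_k\ge0$, and then $F'=\mathbb Em_1$. The formula for $F$ is the blip-down identity of Li et al.

To obtain moment equations, define
$$Z(u)=-\int_0^\tau u\,dU=\int_0^\tau ue^{\Gamma}(dN-YD\,dB).$$
A sequence $q=(q_0,\dots,q_K)$ of bounded functions of time is *admissible* if $q_0$ is nonrandom and, for $k\ge1$, $q_k$ depends on $X_k$, vanishes on $[0,t_k]$ and satisfies $\mathbb E[q_k(t)\mid H_k]=q_{k-1}(t)$ for $t>t_k$. Put
$$\bar q=\sum_{k=1}^Kq_k\mathbf 1_{I_k},\qquad \xi(q)=Z(\bar q)-\sum_{k=1}^K\langle q_k-q_{k-1},m_k\rangle .$$

For example, let $u$ depend on $X_k$, vanish on $[0,t_k]$ and have mean zero given $H_k$. The *elementary* sequence $q^u$ has $q^u_j=0$ for $j<k$ and $q^u_j=R_ju\mathbf 1_{(t_j,\tau]}$ for $j\ge k$. It is admissible, and $\xi(q^u)=Z(u)-\langle u,m_k\rangle$. The equation of Li et al., integrated against a function $g$, is $\mathbb EZ(u)=0$ for $u=gGe_ke^{-\Gamma}\mathbf 1_{I_k}$, where $e_k$ is their treatment residual. Their weights thus vanish after $t_{k+1}$.

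For $s\in I_k$ write $\mathbb E_s\xi=\mathbb E[\xi\mid X_k,\tilde T>s]$. The observable version of a function $\xi$ of $W$ is
$$\mathcal A\xi=\frac{\mathbf 1\{C\ge T^*\}\xi}{G(T^*)}+\frac{\mathbf 1\{C<T^*\}\mathbb E_C\xi}{G(C)}-\int_0^{C\wedge T^*}\mathbb E_s\xi\;d(1/G)(s).\tag{3.2}$$

A hat marks a quantity computed from a fitted triple $(\hat P,\hat\lambda,\tilde b)$, which need not satisfy the model. Expectations hold the fit fixed. With TV denoting total variation distance, its errors are
$$d_\pi^2=\sum_{k=1}^K\mathbb E\,\mathrm{TV}(\hat\pi_k,\pi_k)^2,\quad d_Q^2=\sum_{k=1}^K\mathbb E\,\mathrm{TV}(\hat Q_k,Q_k)^2,\quad d_G^2=\sum_{k=1}^K\mathbb E\Big(\int_{I_k}|\hat\lambda-\lambda|\Big)^2,$$
$$d=d_\pi+d_G+d_Q+\mathrm{TV}(\hat Q_0,Q_0),\qquad r=\sup_t\Big|\int_0^t(\tilde b-b)\Big| .$$

**Theorem 3.2 (Doubly robust moment equations).** *Suppose Assumptions 2.1–2.4 hold. Let the fitted triple be $M$-regular, with $\hat\pi_k\le M\pi_k$ as measures. If $q$ is admissible under $\hat P$ and $\|q_k\|_v\le1$ for all $k$, then*
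$$\Big|\mathbb E\hat{\mathcal A}\hat\xi(q)-\langle q_0,F'\rangle-\mathbb E(\hat Z-Z)(\bar q)\Big|\lesssim(d_\pi+d_G)(d_Q+r).\tag{3.3}$$
*In particular, when $\tilde b=b$ and $q_0=0$, we have $\mathbb E\hat{\mathcal A}\hat\xi(q)=0$ if either the outcome kernels are correct or the treatment and censoring laws are correct.*

### 3.2 A necessary condition for the root-$n$ rate

For $t>t_k$, put $\gamma_k(t)=\mathbb E[U(t)D(t)\mid X_k]$ and $v_k(t)=\gamma_k(t)-\mathbb E[\gamma_k(t)\mid H_k]$. Our *relevance condition* is
$$\inf_{0<t\le\tau}\iota(t)>0,\qquad\text{where }\ \iota(t)=\sum_{k:\,t_k<t}\mathbb E\,v_k(t)^2 .\tag{3.4}$$
It asks that some treatment decision, current or earlier, predict the weighted treatment at time $t$.

For $t\in I_j$ we have $v_j(t)=(D_j-\mathbb E[D_j\mid H_j])\,\mathbb E[U(t)\mid H_j]$. So (3.4) holds if no $D_j$ is a function of $H_j$, which is what the nonzero denominators of Li et al. require. It also holds if a binary treatment is never changed after baseline and $D_1$ is not a function of $L_1$. In that case their denominators vanish after the first interval.

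**Theorem 3.3 (Failure of the root-$n$ rate).** *Suppose Assumptions 2.1–2.4 hold and $\inf_t\iota(t)=0$. There are constants $c_0>0$ and $M'$ with the following property. For all large $n$, there is a triple $(P_n,\lambda,b_n)$, with the same $\pi_k$ and satisfying these assumptions with constant $M'$, such that every estimator $\hat B$ has*
$$\max\Big\{P\big(\|\hat B-B\|_\infty\ge c_0n^{-1/3}\big),\ P_n\big(\|\hat B-B_n\|_\infty\ge c_0n^{-1/3}\big)\Big\}\ge\frac14 .$$

**Remark 3.1.** Competing events can create relevance. Take $K=2$, no covariates, and $D_2=1$ for everyone with $R_2=1$. For $t\in I_2$, (3.1) shows that $\iota(t)>0$ exactly when $e^{D_1B(t_2)}P(\tilde T\le t_2,V\ne1\mid D_1)$ depends on $D_1$. The effect can then be estimated on an interval in which everyone at risk is treated, though only through the functional form of (2.1).

## 4 Efficient estimation of the cumulative effect and the counterfactual cumulative incidence function

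We treat both targets through
$$\theta(a,c)=\langle a,b\rangle+\langle c,F'\rangle ,$$
where $a$ and $c$ have bounded variation. Thus $B(t)=\theta(\mathbf 1_{[0,t]},0)$ and $F(t)=\theta(0,\mathbf 1_{[0,t]})$.

### 4.1 The efficiency bound

Each interval has a derivative operator $J_k$ and a covariance operator $\Sigma_k$. The first is
$$(J_kh)(t)=\mathbf 1_{I_k}(t)\Big\{D_ke^{\Gamma(t)}S_k(t)h(t)-\nu_k(t)\int_0^tDh\Big\}.\tag{4.1}$$
For the second, put
$$(\mathcal V_ku)(s)=\mathbf 1_{I_k}(s)\Big\{u(s)e^{\Gamma(s)}+D_k\int_s^{t_{k+1}}ue^\Gamma b\Big\},\qquad y_k(u)=\int\mathcal V_ku\,dN+\langle u,m_{k+1}\rangle,$$
and let $\Sigma_k$ be the self-adjoint operator with
$$\langle u,\Sigma_ku\rangle=\frac{\operatorname{Var}\{y_k(u)\mid X_k\}}{G(t_k)}+\int_{I_k}P(\tilde T>s\mid X_k)\operatorname{Var}\{y_k(u)\mid X_k,\tilde T>s\}\,d(1/G)(s).\tag{4.2}$$

Starting from $\Pi_{K+1}=\Psi_{K+1}=0$, compute for $k=K,\dots,1$
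$$\begin{aligned}\Omega_k&=\Sigma_k+\mathbb E[\Pi_{k+1}\mid X_k],&\Pi_k&=\big(\mathbb E[\Omega_k^{-1}\mid H_k]\big)^{-1},\\ \Phi_k&=J_k+\mathbb E[\Psi_{k+1}\mid X_k],&\Psi_k&=\Pi_k\,\mathbb E[\Omega_k^{-1}\Phi_k\mid H_k].\end{aligned}\tag{4.3}$$
Inverses at stage $k$ are taken on $L^2(t_k,\tau]$ and extended by zero. The information operator on $L^2[0,\tau]$ is
$$\mathcal I=\sum_{k=1}^K\mathbb E\big[(\Phi_k-\Psi_k)^*\Omega_k^{-1}(\Phi_k-\Psi_k)\big].$$
For bounded $h$ and $c$, define $q(h,c)$ by the forward recursion
$$q_0=c,\qquad q_k=\Omega_k^{-1}\{(\Phi_k-\Psi_k)h+\Pi_kq_{k-1}\}.\tag{4.4}$$
Finally, put $h_{a,c}=\mathcal I^{-1}\{a-(\mathbb E\Psi_1)^*c\}$ and $q^{a,c}=q(h_{a,c},c)$.

A *smooth submodel* is a path $(P_\varepsilon,\lambda_\varepsilon,b_\varepsilon)$ through the truth that satisfies Assumptions 2.1–2.4 with a common constant, and along which $dP_\varepsilon/dP$, $\lambda_\varepsilon/\lambda$ and $b_\varepsilon$ are differentiable at zero in supremum norm. Regularity of estimators refers to these paths.

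**Theorem 4.1 (Efficiency bound).** *Suppose Assumptions 2.1–2.4 and (3.4) hold. Then all the inverses above are bounded operators, and the efficient influence function of $\theta(a,c)$ is*
$$\varphi_{a,c}=\mathcal A\xi(q^{a,c})-\langle c,F'\rangle .$$
*Its variance is*
$$\sigma^2(a,c)=\operatorname{Var}\langle c,m_1\rangle+\langle c,(\mathbb E\Pi_1)c\rangle+\langle h_{a,c},\mathcal Ih_{a,c}\rangle .\tag{4.5}$$
*The limit law of every regular estimator is the convolution of $\mathcal N(0,\sigma^2(a,c))$ with another law. This remains true if $\pi_k$ and $\lambda$ are known.*

For $B(t)$ the bound is $\langle\mathbf 1_{[0,t]},\mathcal I^{-1}\mathbf 1_{[0,t]}\rangle$.

### 4.2 Estimation and inference

Split the sample into three folds of equal size, up to rounding. Let $\mathbb P^{(i)}$ denote the average over fold $i$.

1. On fold 1, fit $\hat P$ and $\hat\lambda$.
2. For a candidate $\beta$ with $\|\beta\|_v\le M$, compute $U_\beta$ and $\hat v_{k,\beta}$ from $(\hat P,\beta)$, and put
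$$g_{t,\beta}=\hat{\mathcal A}\sum_{k:\,t_k<t}\hat v_{k,\beta}(t)\big\{U_\beta(t)-\hat{\mathbb E}[U_\beta(t)\mid H_k]\big\}.$$
Let $\tilde b$ minimize $\sup_t|\mathbb P^{(2)}g_{t,\beta}|$ to within $1/n$.
3. Run (4.3)–(4.4) with $(\hat P,\hat\lambda,\tilde b)$ and compute
$$\langle a,\tilde b\rangle+\mathbb P^{(3)}\hat{\mathcal A}\hat\xi(\hat q^{a,c}).\tag{4.6}$$
If $\hat{\mathcal I}$ is not invertible, return zero.

Rotate the roles of the folds, and let $\hat\theta(a,c)$ be the average of the three values of (4.6). This defines $\hat B$ and $\hat F$.

**Assumption 4.1 (Nuisance fits).** The fits obey the bounds in the definition of $M$-regularity, and $\hat\pi_k\le M\pi_k$. Moreover, $d=o_P(1)$ and $(d_\pi+d_G)d_Q=o_P(n^{-1/2})$.

With correct smooth parametric models for treatment and censoring, as in Li et al., $d_\pi+d_G=O_P(n^{-1/2})$. The remaining fits then need only be consistent, at an arbitrarily slow rate.

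**Theorem 4.2 (Attainment).** *Suppose Assumptions 2.1–2.4, Assumption 4.1 and (3.4) hold. Then, uniformly in $t\in[0,\tau]$ and in $(a,c)\in\{(\mathbf 1_{[0,t]},0),(0,\mathbf 1_{[0,t]})\}$,*
$$\hat\theta(a,c)-\theta(a,c)=\frac1n\sum_{i=1}^n\varphi_{a,c}(O_i)+o_P(n^{-1/2}).$$
*The process $\sqrt n(\hat B-B,\hat F-F)$ converges weakly in $\ell^\infty[0,\tau]^2$ to a tight mean-zero Gaussian process. Both estimators are regular and efficient at every $t$. The sample variance of the summands in (4.6) estimates (4.5) consistently, uniformly in $t$.*

## 5 An example with persistent treatment

Take $K\ge2$ equal intervals, no covariates and no censoring. Let two event types have constant cause-specific hazards $\mu_1>0$ and $\mu_2\ge0$, unaffected by treatment, and put $\mu=\mu_1+\mu_2$. Let $D_1$ be Bernoulli$(1/2)$, and let treatment switch with probability $\rho\in[0,1/2]$ at each later visit, independently of the past. The model holds with $B=0$, and (3.4) holds by the two criteria that follow it.

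The *same-interval model* imposes (3.1) only for $t\in I_k$. The moment equation of Li et al. is valid throughout this larger model, so the lower bound below applies to regular estimators based on that equation.

**Proposition 5.1.** *In this example, the efficiency bound for $B(\tau)$ is at most $16\mu\tau e^{2\mu\tau}$ for all $K$ and $\rho$. For $\rho>0$, every estimator of $B(\tau)$ that is regular in the same-interval model has asymptotic variance at least $\mu_1\tau/(2\rho)$, even if the treatment law is known.*

If visits are made more frequent while the expected number of switches stays fixed, then $\rho$ is of order $1/K$. The second variance then grows at least linearly in $K$, while the first stays bounded.

## 6 Discussion

Given nuisance fits satisfying Assumption 4.1, condition (3.4) separates two regimes. When it holds, the whole effect curve can be estimated efficiently at the root-$n$ rate. When it fails, the local minimax error is at least of order $n^{-1/3}$.

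The gain comes at a price. The lagged restrictions state that treatment has no delayed effect on the scale of (2.1). They are already part of the cs-SNCSTM, but the estimator of $B$ in Li et al. remains meaningful without them, and ours relies on them. Our estimator also needs a consistent fit of the outcome law, which theirs does not. The asymptotic results hold for fixed $K$. We have not studied finite-sample performance or the instrumental variable framework.

---

# Supplemental Materials

## A Proofs

Null sets of histories are ignored. Functions of time that agree almost everywhere are identified, which is harmless because type-1 event times have conditional densities.

### A.1 Proof of Theorem 3.1

Consider the statement
$$\mathbb E[Y^{(k-1)}(t)\mid X_k]=e^{-\Gamma(t_k)}\mathbb E[U(t)\mid X_k],\qquad t\ge t_k.\tag{A.1}$$
Suppose consistency holds and, if $k<K$, that (A.1) holds at stage $k+1$. Then
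$$\mathbb E[Y^{(k)}(t)\mid X_k]=e^{-\Gamma(t\wedge t_{k+1})}\mathbb E[U(t)\mid X_k].\tag{A.2}$$
Indeed, if $t\le t_{k+1}$ or $R_{k+1}=0$, then $Y^{(k)}(t)=Y(t)=e^{-\Gamma(t\wedge t_{k+1})}U(t)$. In the remaining case, condition on $X_{k+1}$ and use (A.1).

Given (A.2), equation (2.1) at stage $k$ is equivalent to (A.1). By backward induction, the model is equivalent to (A.1) for all $k$. The left side of (A.1) is nonincreasing, and under Assumption 2.2 it depends only on $H_k$. This proves necessity. Taking $k=1$ gives the formula for $F$.

For sufficiency, set $Y^{(K)}=Y$ and work backward. If $D_k=0$, set $Y^{(k-1)}=Y^{(k)}$. Otherwise use independent randomization to draw a nonincreasing, right-continuous, zero-one process $Y^{(k-1)}$ that equals one on $[0,t_k]$ and has conditional mean $e^{-\Gamma(t_k)}\mathbb E[U(t)\mid H_k]$ afterwards. This is possible because that function starts at one and is nonnegative, nonincreasing and right-continuous.

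Consistency holds by construction. Equation (A.1) follows from (A.2) when $D_k=0$ and from (3.1) otherwise, so the model holds. The conditional law of $Y^{(k-1)}$ given $X_k$ is determined by its mean function, which depends only on $H_k$. This gives Assumption 2.2. ∎

### A.2 Proof of Theorem 3.2

For right-continuous $g$ of bounded variation, integration by parts gives
$$\Big|\int u\,dg\Big|\lesssim\|u\|_v\|g\|_\infty .\tag{A.3}$$
Hence $|(\hat Z-Z)(u)|\lesssim r\|u\|_v$. Also $|Z(u)|\lesssim\|u\|_\infty$.

**Step 1: residuals.** For $u$ depending on $X_k$, put $\Delta_k(u)=Z(u\mathbf 1_{I_k})+\langle u,m_{k+1}-m_k\rangle$. Summation by parts gives, whether or not $q$ is admissible,
$$\xi(q)=\langle q_0,m_1\rangle+\sum_k\Delta_k(q_k).\tag{A.4}$$
By (2.2) and Theorem 3.1, $\mathbb E[\Delta_k(u)\mid X_k]=\langle u,\nu_k-m_k\rangle=0$. This conditional mean involves only the kernel $Q_k$.

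**Step 2: censoring.** Integrating (3.2) over $C$ gives
$$\mathbb E[\hat{\mathcal A}\xi\mid W]=\xi+\int_0^{T^*}(\xi-\hat{\mathbb E}_s\xi)\,d(G/\hat G)(s).\tag{A.5}$$
Since $d(G/\hat G)=(G/\hat G)(\hat\lambda-\lambda)\,ds$, it follows that
$$|\mathbb E\hat{\mathcal A}\xi-\mathbb E\xi|\lesssim\sum_k\mathbb E\Big[\sup_{s\in I_k}|\hat{\mathbb E}_s\xi-\mathbb E_s\xi|\int_{I_k}|\hat\lambda-\lambda|\Big].\tag{A.6}$$

**Step 3: an intermediate law.** Let $P^\circ$ have the true kernels $Q_k$ and the fitted $\hat\pi_k$. Then $P^\circ\le M^KP$, and the same holds conditionally on any $H_k$ or $X_k$. Let $\delta_k$ be the total variation distance between $\hat P(\cdot\mid X_k)$ and $P^\circ(\cdot\mid X_k)$. Coupling the kernels successively gives
$$\delta_k\le\sum_{j\ge k}\mathbb E^\circ[\mathrm{TV}(\hat Q_j,Q_j)\mid X_k].$$
So $\delta_k$ and $\zeta_k:=r+\mathbb E^\circ[\delta_k\mid H_k]$ have $L^2(P)$ norm $O(d_Q+r)$.

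For nonrandom $u$ supported on $(t_k,\tau]$, we have $Z(u)-\langle u,m_k\rangle=\sum_{j\ge k}\Delta_j(u)$. By Step 1, $\langle u,m_k\rangle=\mathbb E^\circ[Z(u)\mid H_k]$. By definition, $\langle u,\hat m_k\rangle=\hat{\mathbb E}[\hat Z(u)\mid H_k]$. Taking $u=\mathbf 1_{(t_k,t]}$ gives $\sup_t|\int_0^t(\hat m_k-m_k)|\lesssim\zeta_k$. By (A.3),
$$|\langle u,\hat m_k-m_k\rangle|\lesssim\zeta_k\|u\|_v\quad\text{for all }u.$$

**Step 4: conclusion.** Write $\hat\xi(q)=\xi(q)+\xi_1+\xi_2$, where
$$\xi_1=\sum_k\langle q_k-q_{k-1},m_k-\hat m_k\rangle,\qquad \xi_2=(\hat Z-Z)(\bar q).$$
By Step 1, $\mathbb E\xi(q)=\langle q_0,F'\rangle$. Given $H_k$, the $k$th term of $\xi_1$ is $O(\zeta_k)$ and has mean zero under $\hat\pi_k$. Its mean under $\pi_k$ is therefore $O\{\zeta_k\mathrm{TV}(\hat\pi_k,\pi_k)\}$. Thus $|\mathbb E\xi_1|\lesssim d_\pi(d_Q+r)$.

For $s\in I_k$, the event $\tilde T>s$ has probability at least $1/M$ given $X_k$ under all three laws. Hence $|(\hat{\mathbb E}_s-\mathbb E^\circ_s)\hat\xi(q)|\lesssim\delta_k$. Step 1 gives $\mathbb E_s^\circ\xi(q)=\mathbb E_s\xi(q)$. Finally, $|(\mathbb E_s^\circ-\mathbb E_s)(\xi_1+\xi_2)|\lesssim\sum_j\mathbb E[\zeta_j\mid X_k]$. By (A.6) and Cauchy–Schwarz, the censoring error is $O\{d_G(d_Q+r)\}$. ∎

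### A.3 Proof of Theorem 3.3

The following lemma turns an approximate solution of (3.1) into an exact one. It is used again for Theorem 4.1.

**Lemma A.1.** *Let $(P^\dagger,\lambda,b^\dagger)$ be $M$-regular. Suppose $m_k^\dagger\ge1/M$ and $|\nu_k^\dagger-m_k^\dagger|\le\omega$ on $(t_k,\tau]$, where $\omega$ is nonrandom and $\|\omega\|_\infty$ is sufficiently small. Then there is a law $P'$ with the same treatment kernels such that $(P',\lambda,b^\dagger)$ satisfies Assumptions 2.1–2.4 with a constant $M'\lesssim1$, and*
$$\Big|\frac{dP'}{dP^\dagger}-1\Big|\lesssim\|\omega\|_1+\int\omega\,dN .$$

*Proof.* Drop the daggers. Keep $Q_0$, the treatment kernels, the subdistributions of competing events, and the law of $L_{k+1}$ given $X_k$ and survival. We change only $f_k$ and $p_k$, moving forward in $k$.

Start with $\tilde m_1=m_1$. Suppose $\tilde m_k$ depends on $H_k$, with $\|\tilde m_k\|_v\lesssim1$ and $|\tilde m_k-m_k|\lesssim\omega+\|\omega\|_1$. On $I_k$ set
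$$S_k'(t)=e^{-\Gamma(t)}\Big\{e^{\Gamma(t_k)}-\int_{t_k}^t\tilde m_k\Big\},\qquad f_k'=e^{-\Gamma}\tilde m_k+D_kbS_k',$$
and put $p_k'=p_k+(S_k'-S_k)(t_{k+1})$. Here primes label the new law, and $f_k'=-dS_k'/dt$. By (2.2), $S_k$ and $f_k$ obey the same formulas with $\nu_k$ in place of $\tilde m_k$. Therefore
$$|f_k'-f_k|\lesssim\omega+\|\omega\|_1,\qquad |p_k'-p_k|\lesssim\|\omega\|_1 .$$
For small $\|\omega\|_\infty$, these define a probability kernel satisfying the regularity bounds.

For $t>t_{k+1}$ and $R_{k+1}=1$, put
$$\tilde m_{k+1}=m_{k+1}-\nu_k/p_k+\tilde m_k/p_k' .$$
This satisfies the induction hypothesis. By (2.2), it also satisfies $\mathbb E'[\tilde m_{k+1}\mid X_k]=\tilde m_k$ on $(t_{k+1},\tau]$.

Backward induction in (2.2) now shows that $\nu_k'=\tilde m_k$. This function depends only on $H_k$ and is at least $1/(2M)$, so Theorem 3.1 applies. The likelihood ratio is a product of at most $K$ factors, each of the form $p_k'/p_k$ or $f_k'(\tilde T)/f_k(\tilde T)$. This gives the stated bound. ∎

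We now prove the theorem. Choose $j$ with $\inf_{I_j}\iota=0$. For $k\le j$, the function $v_k$ is uniformly Lipschitz on $I_j$, because the derivative of $\gamma_k$ there is $-\mathbb E[D_j\nu_j(t)\mid X_k]$. The continuous extension of $\iota$ to the closure of $I_j$ thus vanishes at some $t_0$. Consequently $|v_k(t)|\lesssim|t-t_0|$ on $I_j$ almost surely.

For small $\eta$, choose $E=(s,s+2\eta]\subset I_j$ whose closure contains $t_0$. Let $h$ equal $1$ on the first half of $E$, $-1$ on the second half and zero elsewhere. Put $b^\dagger=b+\varepsilon h$ and $A(t)=\varepsilon\int_0^th$, for a small fixed $\varepsilon>0$. Then $A$ vanishes off $E$ and $\|A\|_\infty=\varepsilon\eta$.

Keep $P^\dagger=P$. Since $U^\dagger=Ue^{DA}$, for $k\le j$ we have
$$\mathbb E[U^\dagger\mid X_k]=\mathbb E[U\mid X_k]+A\gamma_k+\mathbb E[U(e^{DA}-1-DA)\mid X_k].$$
The last term and $Av_k$ both have time derivative $O(\eta\mathbf 1_E)$. Nothing changes for $k>j$. Hence $|\nu_k^\dagger-m_k^\dagger|\lesssim\eta\mathbf 1_E$ and $m_k^\dagger=m_k+O(\varepsilon)\ge1/(2M)$.

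Lemma A.1, with a larger regularity constant, gives a law $P_n$ in the model with $b_n=b^\dagger$ and
$$|dP_n/dP-1|\lesssim\eta^2+\eta\mathbf 1\{\tilde T\in E,V=1\}.$$
Its chi-squared divergence from $P$ is $O(\eta^3)$. Take $\eta$ to be a small multiple of $n^{-1/3}$. The two $n$-fold product laws are then within total variation distance $1/2$, and the common censoring mechanism cannot increase that distance.

The events $\|\hat B-B\|_\infty<\varepsilon\eta/2$ and $\|\hat B-B_n\|_\infty<\varepsilon\eta/2$ are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

### A.4 Properties of the recursion

Let $\mathfrak A$ consist of the operators
$$(Tu)(t)=\alpha(t)u(t)+\int\kappa(t,s)u(s)\,ds$$
for which
$$\|T\|_{\mathfrak A}=\|\alpha\|_v+\sup_s\|\kappa(\cdot,s)\|_v+\sup_t\|\kappa(t,\cdot)\|_v$$
is finite. Sums, products, adjoints and expectations preserve boundedness in this norm. An operator in $\mathfrak A$ acts boundedly for each of $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_v$.

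The class also contains the inverses we need. Suppose $T=\alpha+\mathcal K$ is self-adjoint, with integral part $\mathcal K$, and $T\ge c_1>0$ on $L^2(t_k,\tau]$. Testing on normalized indicators of small sets shows that $\alpha\ge c_1$ almost everywhere on that interval, so we may replace $\alpha$ there by $\alpha\vee c_1$. Then
$$T^{-1}=\alpha^{-1}-\alpha^{-1}\mathcal K\alpha^{-1}+\alpha^{-1}\mathcal KT^{-1}\mathcal K\alpha^{-1}.$$
The kernel of $\mathcal KT^{-1}\mathcal K$ is $\langle\kappa(t,\cdot),T^{-1}\kappa(\cdot,s)\rangle$. Its $\|\cdot\|_v$ norm in either argument is at most $\tau\|T\|_{\mathfrak A}^2/c_1$. So $\|T^{-1}\|_{\mathfrak A}$ is bounded in terms of $\|T\|_{\mathfrak A}$ and $c_1$.

For two sequences, write $[q',q]=\sum_k\mathbb E\langle q_k',\Sigma_kq_k\rangle$. This form is positive semidefinite.

**Lemma A.2.** *The following hold for every $M$-regular triple, whether or not it satisfies the model.*

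*(i) The operators in (4.3) and the $\Omega_k^{-1}$ exist and have $\mathfrak A$-norm $O(1)$.*

*(ii) The sequence $q=q(h,c)$ is admissible. For admissible $q'$ and bounded $g$,*
$$[q',q]=\sum_k\mathbb E\langle q_k',J_kh\rangle+\langle q_0',(\mathbb E\Pi_1)c-(\mathbb E\Psi_1)h\rangle,\tag{A.7}$$
$$\sum_k\mathbb E\langle q_k,J_kg\rangle=\langle\mathcal Ih+(\mathbb E\Psi_1)^*c,\,g\rangle .\tag{A.8}$$
*In particular, $[q,q]=\langle h,\mathcal Ih\rangle+\langle c,(\mathbb E\Pi_1)c\rangle$.*

*(iii) If (3.4) holds, then $\mathcal I$ is invertible and $\|\mathcal I^{-1}\|_{\mathfrak A}\lesssim1$.*

*Proof.* (i) By (2.2), $\|\nu_k\|_v+\|m_k\|_v\lesssim1$. So $J_k$ and $\mathcal V_k$ are bounded in $\mathfrak A$. Put $z_s=\mathcal V_k^*(f_k\mathbf 1_{(s,t_{k+1}]})+\mathbb E[m_{k+1}\mid X_k]$. Expanding the variances in (4.2) gives
$$\Sigma_k=\mathcal V_k^*\frac{f_k}{G}\mathcal V_k+\frac{\mathbb E[m_{k+1}\otimes m_{k+1}\mid X_k]}{G(t_{k+1})}-\frac{z_{t_k}\otimes z_{t_k}}{G(t_k)}-\int_{I_k}\frac{z_s\otimes z_s}{P(\tilde T>s\mid X_k)}\,d(1/G)(s).\tag{A.9}$$
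So $\Sigma_k$ is bounded in $\mathfrak A$ too.

Write the variance of $y_k(u)$ as half the mean squared difference of two independent copies. Keeping only the pairs with one type-1 event and one survivor gives
$$\langle u,\Sigma_ku\rangle\ge p_k\int_{I_k}f_k(s)\,\mathbb E\big[\{\mathcal V_ku(s)-\langle u,m_{k+1}\rangle\}^2\mid X_k,R_{k+1}=1\big]\,ds .$$
Gronwall's inequality gives $\|u\mathbf 1_{I_k}\|\lesssim\|\mathcal V_ku\|$. Therefore
$$\|u\mathbf 1_{I_k}\|^2\lesssim\langle u,\Sigma_ku\rangle+\|u\mathbf 1_{(t_{k+1},\tau]}\|^2 .$$
Suppose $\Pi_{k+1}\gtrsim1$ on $L^2(t_{k+1},\tau]$, which is vacuous for $k=K$. Since $p_k\ge1/M$, the last display gives $\Omega_k\gtrsim1$ on $L^2(t_k,\tau]$. Upper and lower bounds on $\Omega_k$ pass to $\Pi_k$. Backward induction and the closure properties of $\mathfrak A$ prove (i).

(ii) By (4.3),
$$\mathbb E[\Omega_k^{-1}(\Phi_k-\Psi_k)\mid H_k]=0.\tag{A.10}$$
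Together with the definition of $\Pi_k$, this proves admissibility.

Put $\ell_k=\Pi_kq_{k-1}-\Psi_kh$, which depends only on $H_k$. Equation (4.4) says that
$$\Sigma_kq_k-J_kh=\ell_k-\mathbb E[\ell_{k+1}\mid X_k].$$
Pair this with $q_k'$ and use $\mathbb E\langle q_k',\ell_k\rangle=\mathbb E\langle q_{k-1}',\ell_k\rangle$. The sum over $k$ telescopes to (A.7).

Next, write $J_k=(\Phi_k-\Psi_k)+\Psi_k-\mathbb E[\Psi_{k+1}\mid X_k]$. In the left side of (A.8), the last two terms telescope in the same way to $\langle c,(\mathbb E\Psi_1)g\rangle$. By (4.4) and (A.10), the first term contributes $\langle h,\mathcal Ig\rangle$. This proves (A.8).

(iii) For admissible $q'$ with $q_0'=0$, part (ii) and Cauchy–Schwarz give
$$\Big(\sum_k\mathbb E\langle q_k',J_kh\rangle\Big)^2\le[q',q']\,\langle h,\mathcal Ih\rangle .\tag{A.11}$$
For bounded $h$, put $\Lambda_k=\sum_{j\ge k}\mathbb E[J_jh\mid X_k]$ and $u_k=\Lambda_k-\mathbb E[\Lambda_k\mid H_k]$. Take $q'=\sum_kq^{u_k}$. The sum on the left of (A.11) equals $\sum_k\mathbb E\|u_k\|^2$, and $[q',q']\lesssim\sum_k\mathbb E\|u_k\|^2$. So the function $g(t)=\{\sum_k\mathbb Eu_k(t)^2\}^{1/2}$ satisfies $\|g\|^2\lesssim\langle h,\mathcal Ih\rangle$.

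By (4.1), $u_k(t)=v_k(t)h(t)+O(\int_0^t|h|)$ for $t>t_k$. Hence
$$\iota(t)^{1/2}|h(t)|\lesssim g(t)+\int_0^t|h| .$$
Gronwall's inequality and (3.4) give $\|h\|\lesssim\|g\|$. Bounded functions are dense in $L^2$, so $\mathcal I\gtrsim1$. ∎

**Lemma A.3.** *Under the conditions of Theorem 3.2, suppose the fitted triple satisfies (3.4). Then, for $\|a\|_v+\|c\|_v\lesssim1$,*
$$\big|\langle a,\tilde b\rangle+\mathbb E\hat{\mathcal A}\hat\xi(\hat q^{a,c})-\theta(a,c)\big|\lesssim(d_\pi+d_G)d_Q+r(r+d).$$

*Proof.* Write $q=\hat q^{a,c}$ and $g=\tilde b-b$. By Lemma A.2, $q$ is admissible under $\hat P$ and $\|q_k\|_v\lesssim1$, so (3.3) applies.

The variable $(\hat Z-Z)(\bar q)$ is $O(r)$, and successive coupling gives $\mathrm{TV}(\hat P,P)\lesssim d$. We may therefore take its mean under $\hat P$ at a cost of $O(rd)$. Uniformly in $t$,
$$\hat U(t)-U(t)=\hat U(t)\int_0^tDg+O(r^2).$$
On $I_k$, the time derivative of $\hat{\mathbb E}[\hat U(t)\int_0^tDg\mid X_k]$ is $\hat J_kg$. By (A.3) and (A.8),
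$$\hat{\mathbb E}(\hat Z-Z)(\bar q)=-\sum_k\hat{\mathbb E}\langle q_k,\hat J_kg\rangle+O(r^2)=-\langle a,\tilde b-b\rangle+O(r^2).$$
Substituting this into (3.3) proves the lemma. ∎

### A.5 Proof of Theorem 4.1

By linearity we may assume $\|a\|_v+\|c\|_v\le1$. Write $q=q^{a,c}$, $h=h_{a,c}$ and $\varphi=\varphi_{a,c}$. Lemma A.2 shows that these exist and are bounded.

**Step 1: the variance.** For bounded $\xi$ define
$$\mathcal S\xi=\xi+\int_0^{T^*}(\xi-\mathbb E_s\xi)\,d(1/G)(s).$$
If $C\ge T^*$, then $\mathcal S\xi=\mathcal A\xi$. If $C=s_0<T^*$, Assumption 2.3 shows that conditional expectation given $O$ is $\mathbb E_{s_0}$. The part of the integral beyond $s_0$ then has conditional mean zero, and the rest gives (3.2). Thus $\mathbb E[\mathcal S\xi\mid O]=\mathcal A\xi$.

By (A.5), $\mathbb E[\mathcal A\xi'\mid W]=\xi'$. Consequently
$$\mathbb E[\mathcal A\xi'\mathcal A\xi]=\mathbb E[\xi'\mathcal S\xi]=\mathbb E[\xi'\xi]+\mathbb E\int_0^{T^*}\operatorname{Cov}_s(\xi',\xi)\,d(1/G)(s),$$
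where $\operatorname{Cov}_s$ is the covariance associated with $\mathbb E_s$.

Insert (A.4). The residuals are martingale differences, and $\Delta_k(u)-y_k(u)$ is a function of $X_k$. The conditional covariance of the $k$th residuals receives weight $1+\int_0^{t_k}d(1/G)=1/G(t_k)$ from the first term and the earlier intervals. The interval $I_k$ supplies the integral in (4.2). Hence
$$\mathbb E[\mathcal A\xi(q')\mathcal A\xi(q)]=\mathbb E[\xi(q')\mathcal S\xi(q)]=\mathbb E[\langle q_0',m_1\rangle\langle c,m_1\rangle]+[q',q].\tag{A.12}$$
Taking $q'=q$ and using Lemma A.2(ii) gives (4.5).

**Step 2: $\varphi$ is a gradient.** Take a smooth submodel, with observed-data score $\ell$. Apply Lemma A.3 with $(P_\varepsilon,\lambda_\varepsilon,b_\varepsilon)$ as the truth and $(P,\lambda,b)$ as the fit. Both $r$ and $d$ are $O(\varepsilon)$, with constants depending on the path. Therefore
$$\theta_\varepsilon-\theta=\mathbb E_\varepsilon\varphi+O(\varepsilon^2)=\varepsilon\,\mathbb E[\varphi\ell]+o(\varepsilon).$$

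**Step 3: $\varphi$ is a score.** Put $\psi=\mathcal S\xi(q)-\langle c,F'\rangle$, which is bounded and has mean zero. Let
$$dP^\dagger=(1+\varepsilon\psi)\,dP,\qquad b^\dagger=b+\varepsilon h .$$
As a function of the type-1 event time in $I_k$, $\psi$ has uniformly bounded variation. So this triple is $2M$-regular for small $\varepsilon$. By (A.4), $\mathbb E[\xi(q)\mid X_k]$ depends only on $H_k$, and hence so does $\mathbb E[\psi\mid X_k]$. The treatment kernels are therefore unchanged.

Each kernel of $P^\dagger$ is the original kernel times a ratio of two factors of the form $1+\varepsilon\times(\text{bounded function})$. By (2.2), $\nu_k^\dagger=m_k+\varepsilon\dot\nu_k+O(\varepsilon^2)$ uniformly, with $\dot\nu_k$ bounded.

Let $u$ be bounded, depend on $X_k$, vanish on $[0,t_k]$ and have mean zero given $H_k$. Differentiate the identity $\langle u,\nu_k^\dagger\rangle=\mathbb E^\dagger[Z^\dagger(u)\mid X_k]$ at $\varepsilon=0$ and take expectations. This gives
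$$\mathbb E\langle u,\dot\nu_k\rangle=\mathbb E[\psi\,\xi(q^u)]-\sum_j\mathbb E\langle q_j^u,J_jh\rangle .$$
By (A.12) and (A.7), the right side is zero. Choosing $u=\dot\nu_k-\mathbb E[\dot\nu_k\mid H_k]$ shows that $\dot\nu_k$ depends only on $H_k$. Hence $|\nu_k^\dagger-m_k^\dagger|\lesssim\varepsilon^2$, and $m_k^\dagger\ge1/(2M)$ for small $\varepsilon$.

Lemma A.1 now gives laws $P_\varepsilon$ in the model, with unchanged treatment kernels and $dP_\varepsilon/dP=1+\varepsilon\psi+O(\varepsilon^2)$. With $\lambda$ fixed, they form a smooth submodel. Its observed-data score is $\mathbb E[\psi\mid O]=\varphi$.

**Step 4: conclusion.** A gradient that is itself a score is the efficient influence function. The convolution theorem (van der Vaart, 1998, Theorem 25.20) states that, for a tangent set that is a convex cone, the limit law of a regular estimator has a centered normal convolution factor with the variance of that function. Apply it to the line spanned by $\varphi$, along which $\pi_k$ and $\lambda$ are fixed. ∎

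### A.6 Proof of Theorem 4.2

It suffices to analyze one rotation of the folds.

**Step 1: an empirical process bound.** Consider a uniformly bounded class $\{g_{t,\vartheta}\}$ that has uniformly bounded variation in $t$ and is uniformly Lipschitz in a bounded Euclidean parameter $\vartheta$. Its $L^2$ bracketing numbers are polynomial in $1/\delta$. To see this, take a $\delta$-net for $\vartheta$ and decompose each path into two monotone paths. For each monotone family, split time into $O(\delta^{-2})$ points and open intervals on which its mean increases by at most $\delta^2$.

The bracketing integral thus satisfies $J_{[\,]}(\delta)\lesssim\delta\sqrt{\log(1/\delta)}$ for $\delta<1/2$. A class with finite bracketing integral is Donsker. Moreover, if its members are uniformly bounded and have $L^2$ norm below $\delta$, its empirical process satisfies
$$\mathbb E^*\sup_g|\mathbb G_ng|\lesssim J_{[\,]}(\delta)\Big\{1+\frac{J_{[\,]}(\delta)}{\delta^2\sqrt n}\Big\}\tag{A.13}$$
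(van der Vaart, 1998, Theorem 19.5 and Lemma 19.36). We use these facts conditionally on the earlier folds. The map $\hat{\mathcal A}$ is integration against a signed kernel of bounded total mass, so it preserves the stated properties of a class.

**Step 2: the preliminary estimator.** For $t\in I_j$, the function $g_{t,\beta}$ depends on $\beta$ only through
$$\vartheta=\Big(\int_{I_1}\beta,\ \dots,\ \int_{I_{j-1}}\beta,\ \int_{t_j}^t\beta\Big).$$
It is Lipschitz in $\vartheta$. For fixed $\vartheta$ it has bounded variation in $t$, because $Y$ is monotone. By Step 1,
$$\sup_{t,\beta}|\mathbb P^{(2)}g_{t,\beta}-\mathbb Eg_{t,\beta}|=O_P(n^{-1/2}).$$

Also, $-g_{t,\beta}=\hat{\mathcal A}\hat\xi(\sum_kq^{u_k})$ for the fit $(\hat P,\hat\lambda,\beta)$ and $u_k=\hat v_{k,\beta}(t)\mathbf 1_{(t_k,t]}$. Theorem 3.2, with $r$ computed from $\beta$, gives
$$\mathbb Eg_{t,\beta}=\sum_{k\le j}\mathbb E\big[\hat v_{k,\beta}(t)\{(U_\beta-U)(t)-(U_\beta-U)(t_k)\}\big]+O\{(d_\pi+d_G)(d_Q+r)\}.$$
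Put $A(t)=\int_{t_j}^t(\beta-b)$ and $r_j=\sup_{s\le t_j}|\int_0^s(\beta-b)|$. The difference in braces equals $A(t)U(t)D(t)+O\{A(t)^2+r_j\}$, and it is also $O(r)$. Further, $\mathbb E|\hat v_{k,\beta}(t)-v_k(t)|\lesssim d+|A(t)|+r_j$. Hence
$$\mathbb Eg_{t,\beta}=\iota(t)A(t)+O\{A(t)^2+r_j+rd+(d_\pi+d_G)d_Q\}.\tag{A.14}$$

At $\beta=b$, the criterion is therefore $O_P(n^{-1/2})$. The same holds at the near-minimizer, so $\sup_t|\mathbb Eg_{t,\tilde b}|=O_P(n^{-1/2})$. For $\beta=\tilde b$, (A.14) and (3.4) give a constant $c_2$ such that
$$|A(t)|\le c_2\{A(t)^2+r_j+e_n\},\qquad e_n=O_P(n^{-1/2})+rd .$$
Since $r\le2M\tau$, we have $e_n=o_P(1)$.

The function $A$ is continuous and starts at zero. If $r_j+e_n<1/(4c_2^2)$, the inequality prevents $|A|$ from reaching $1/(2c_2)$. Then $|A|\le2c_2(r_j+e_n)$ throughout $I_j$. Induction from $r_1=0$ gives $r\lesssim e_n$ with probability tending to one. Because $d=o_P(1)$,
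$$r=O_P(n^{-1/2}).$$
By (A.3), also $\|\tilde b-b\|^2\lesssim r=o_P(1)$.

**Step 3: the bias.** We have $\sup_t|\hat\iota(t)-\iota(t)|\lesssim d+r$. So, with probability tending to one, the fitted triple satisfies (3.4) with half the true lower bound. By Lemma A.3, the conditional bias of (4.6) is $o_P(n^{-1/2})$, uniformly in $t$.

**Step 4: convergence of the weights.** For $T\in\mathfrak A$, put $|T|_2=\|\alpha\|+\|\kappa\|_{L^2([0,\tau]^2)}$. Then $\|Tu\|\lesssim|T|_2\|u\|_\infty$. On bounded subsets of $\mathfrak A$, sums, products and adjoints are Lipschitz for $|\cdot|_2$. So are the inversions in Lemma A.2, because $\hat T^{-1}-T^{-1}=\hat T^{-1}(T-\hat T)T^{-1}$. For conditional expectations,
$$\big|\hat{\mathbb E}[\hat T\mid X_k]-\mathbb E[T\mid X_k]\big|_2\lesssim\mathrm{TV}\{\hat P(\cdot\mid X_k),P(\cdot\mid X_k)\}+\mathbb E\big[|\hat T-T|_2\mid X_k\big].$$
The first term on the right has mean $O(d)$. The same bound holds given $H_k$, unconditionally, and for bounded functions of time in place of operators.

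The fitted versions of $f_k$, $S_k$, $G$, $\lambda$, $b$, $\Gamma$ and $P(\tilde T>\cdot\mid X_k)$ are bounded and converge in $L^2(P\times dt)$, in probability. By (2.2), so do those of $\nu_k$ and $m_k$. Applying the preceding bounds to (4.1), (A.9) and (4.3) gives $\mathbb E|\hat T-T|_2^2=o_P(1)$ for every operator in the construction. Therefore $\mathbb E\|\hat q_k^{a,c}-q_k^{a,c}\|^2=o_P(1)$, uniformly in $t$.

Because $f_k$ is bounded, $\mathbb EZ(u\mathbf 1_{I_k})^2\lesssim\mathbb E\|u\|^2$ for $u$ depending on $X_k$. Together with (A.3), this shows that $\hat\xi(\hat q^{a,c})-\xi(q^{a,c})$ is uniformly $o_P(1)$ in $L^2(P)$. The map $\mathcal A$ is bounded on $L^2$. By (3.2), $(\hat{\mathcal A}-\mathcal A)\xi$ is $o_P(1)$ in $L^2$, uniformly over $|\xi|\le1$. Hence
$$\chi_t:=\hat{\mathcal A}\hat\xi(\hat q^{a,c})-\mathcal A\xi(q^{a,c})\quad\text{satisfies}\quad\sup_t\mathbb E\chi_t^2=o_P(1).$$

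**Step 5: conclusion.** Both terms of $\chi_t$ are linear in $(a,c)$ and bounded by a constant times $\|a\|_\infty+\|c\|_\infty$. Applying this to step functions with values $\pm1$ shows that both have uniformly bounded variation in $t$. By Step 4 and (A.13), letting first $n\to\infty$ and then $\delta\to0$,
$$\sup_t|\mathbb P^{(3)}\chi_t-\mathbb E\chi_t|=o_P(n^{-1/2}).$$
With Step 3, this shows that (4.6) equals $\theta(a,c)+\mathbb P^{(3)}\varphi_{a,c}+o_P(n^{-1/2})$ uniformly. Averaging over the rotations gives the stated expansion.

The influence functions form a Donsker class by Step 1, which gives weak convergence. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). Finally, the squared summands in (4.6) also have bounded variation in $t$. Steps 1 and 4 therefore give uniform consistency of the sample variance. ∎

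### A.7 Proof of Proposition 5.1

**Step 1: the upper bound.** Let $j(t)$ be the index with $t\in I_{j(t)}$. For a bounded function $g$, put $q_0'=0$ and
$$q_k'(t)=g(t)(1-2\rho)^{j(t)-k}(2D_k-1),\qquad t>t_k,$$
with $0^0=1$. This sequence is admissible.

Here $\nu_j(t)=\mu_1e^{-\mu(t-t_j)}$, and $\mathbb E[(2D_j-1)D_i\mid R_j=1]=(1-2\rho)^{j-i}/2$ for $i\le j$. By (4.1), $\sum_k\mathbb E\langle q_k',J_kh\rangle=\int_0^\tau h$ for all $h$, provided that
$$e^{-\mu t_{j(s)}}S_{j(s)}(s)\,g(s)=2+\mu_1\int_s^\tau(1-2\rho)^{j(t)-j(s)}e^{-\mu t}g(t)\,dt .$$
This Volterra equation has a bounded solution. The coefficient of $g(s)$ on the left is at least $e^{-\mu s}$. Gronwall's inequality therefore gives $e^{-\mu s}|g(s)|\le2e^{\mu_1(\tau-s)}$, so $\|g\|_\infty\le2e^{\mu\tau}$.

Taking $h=\mathcal I^{-1}\mathbf 1_{[0,\tau]}$ in (A.11) shows that the efficiency bound is at most $[q',q']$. We have $|y_k(q_k')|\le\|g\|_\infty$, and given $X_k$ this variable is constant among survivors. Its conditional variance is thus at most $4\|g\|_\infty^2(1-p_k)$. Summing over $k$,
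$$[q',q']\le4\|g\|_\infty^2P(\tilde T\le\tau)\le16\mu\tau e^{2\mu\tau}.$$

**Step 2: the lower bound.** Put $e_k=D_k-\mathbb E[D_k\mid H_k]$. For $k\ge2$, replace $S_k(t)$ by $S_k(t)e^{-\varepsilon e_k(t-t_k)}$. Multiply $p_k$ and the competing-event subdensity by $e^{-\varepsilon e_k\tau/K}$. For small $\varepsilon$ this defines a law with unchanged treatment kernels.

After multiplication by $e^{\varepsilon D_k(t-t_k)}$, the new $S_k(t)$ depends only on $H_k$. So the same-interval model holds, with $B_\varepsilon(\tau)=\varepsilon(\tau-t_2)$.

The path adds $\varepsilon e_k$ to the subdistribution hazard $f_k/S_k$. It leaves unchanged the law of the interval's outcome given that no type-1 event occurs. Its Fisher information at zero is therefore
$$\rho(1-\rho)\sum_{k\ge2}e^{-\mu t_k}\int_{I_k}\frac{S_k^2}{f_k}\le\frac{\rho(\tau-t_2)}{\mu_1},$$
where we used $f_k\ge\mu_1e^{-\mu\tau/K}\ge\mu_1e^{-\mu t_k}$ for $k\ge2$. By the convolution theorem, every estimator that is regular along this path has asymptotic variance at least $\mu_1(\tau-t_2)/\rho\ge\mu_1\tau/(2\rho)$. ∎
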